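# On the Error Gaps of a Partial Relaxation for Two-Period Distribution with Bidirectional Flows

Claude

*Autonomous unpublished manuscript*

The two-period, single-product, single-customer distribution problem with bidirectional flows asks how many truck trips to make in each period. For positive net flows, Lei, Zhong, and Chaovalitwongse (2009) showed that relaxing the integer requirement in the second period changes each optimal trip count by at most one. In this study, we give a short, self-contained proof that uses one exchange step and does not distinguish between demand patterns. The proof makes the second-period bound strict and needs no relation between the positive trip cost and the nonnegative holding cost. When there are ties, every optimal solution of either problem has an optimal partner in the other within the bounds. An example shows that this partner cannot always be chosen arbitrarily.

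*Key words:* partial linear programming relaxation; bidirectional flows; proximity; exchange argument

## 1. Introduction

Distribution with bidirectional flows is the task of scheduling trucks that both deliver goods to customers and carry used goods back. Lei et al. (2009) proposed a rolling-horizon heuristic for a production and distribution network of this kind, in which the customer trips of later periods may be fractional. Their main theoretical result, their Proposition 1, bounds the effect of this relaxation for one product, one customer, and two periods. Its proof uses two lemmas and four cases, three of which divide into eight subcases. It also quotes closed-form solutions from an earlier study (cited there as Chen et al. 2004). We know of no other published proof.

A separate stream of research bounds the distance between the optima of an integer program and those of its relaxations. Its standard method moves two optimal solutions toward each other by an integer vector. This method appears in Cook et al. (1986) for linear costs, and in Granot and Skorin-Kapov (1990) and Hochbaum and Shanthikumar (1990) for separable quadratic and separable convex costs. Cui et al. (2026, Lemma 2.2) give a recent statement of it. The closest general result is by Paat et al. (2020), who compare mixed-integer programs with different sets of integer variables. Their distance is less than $k\Delta$, where $k$ counts the variables that are integer in either program and $\Delta$ is the largest absolute subdeterminant of the integer constraint matrix. Here $k=2$, so this gives at best a distance below two, which is not enough for the fractional trip count.

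We use the same exchange method. We also borrow from discrete convex analysis the device of appending a coordinate so that all coordinates sum to zero (see Murota 2003, and Moriguchi et al. 2011 for proximity results in that setting). Our contribution is the observation that the trucking problem then has just three coordinates, each with one bound and one convex cost. One exchange step, together with the integrality of the first coordinate, gives the sharp bounds. Neither problem has to be solved, and none of the cited results is assumed.

The problem is defined in §2, and the whole proof is in §3. Ties and sharpness are examined in §4, and §5 concludes.

## 2. Problem Definition

In period $t=1,2$, a distribution center (DC) sends $Z_t$ trucks to a customer. They deliver $X_t$ units and bring back $Y_t$ units. The customer ends the period with inventories $U_t$ of new goods and $V_t$ of used goods. The input data are

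- the truck capacity $c>0$, the trip cost $f>0$, and the unit holding cost $h\ge0$;
- the demands $\bar d_t\ge0$ and the returns $\bar r_t\ge0$;
- the initial and final inventories $U_0,V_0,U_2,V_2\ge0$.

The problem of Lei et al. (2009) is

$$
\begin{aligned}
(P_2)\qquad \min\quad & f(Z_1+Z_2)+h(U_1+V_1)\\
\text{subject to}\quad & X_t\le cZ_t,\quad Y_t\le cZ_t, && t=1,2,\\
& U_{t-1}+X_t-\bar d_t=U_t, && t=1,2,\\
& V_{t-1}+\bar r_t-Y_t=V_t, && t=1,2,\\
& X_1,X_2,Y_1,Y_2,U_1,V_1\ge0,\quad Z_1,Z_2\text{ integer}.
\end{aligned}
$$

Its partial relaxation $\Phi_2$ keeps $Z_1$ integer and lets $Z_2$ be real. The net flows are

$$
d_1=\bar d_1-U_0,\qquad d_2=\bar d_2+U_2,\qquad r_1=\bar r_1+V_0,\qquad r_2=\bar r_2-V_2 .
$$

Lei et al. assume that the net flows are positive and that $f>ch$. We assume only that the net flows are nonnegative. The balance equations become

$$
X_1=d_1+U_1,\qquad X_2=d_2-U_1,\qquad Y_1=r_1-V_1,\qquad Y_2=r_2+V_1. \tag{1}
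$$

We write $a^+=\max\{a,0\}$ and $D=\max\{d_1+d_2,\ r_1+r_2\}$.

## 3. Exchange Analysis for the Bound on Error Gaps

We first eliminate all variables except the trip counts.

**Lemma 1.** *Real numbers $Z_1,Z_2$ extend to a solution of the linear constraints of $P_2$ if and only if*

$$
cZ_1\ge d_1,\qquad cZ_2\ge r_2,\qquad c(Z_1+Z_2)\ge D. \tag{2}
$$

*The least cost of such an extension is*

$$
G=h(r_1-cZ_1)^+ + h(d_2-cZ_2)^+ + f(Z_1+Z_2). \tag{3}
$$

**Proof.** By (1), the capacity and nonnegativity constraints imply (2), and also $U_1\ge(d_2-cZ_2)^+$ and $V_1\ge(r_1-cZ_1)^+$. Conversely, setting $U_1$ and $V_1$ equal to these lower bounds gives

$$
\begin{aligned}
X_1&=\max\{d_1,\ d_1+d_2-cZ_2\}, & X_2&=\min\{d_2,\ cZ_2\},\\
Y_1&=\min\{r_1,\ cZ_1\}, & Y_2&=\max\{r_2,\ r_1+r_2-cZ_1\}.
\end{aligned}
$$

Under (2), both $X_t$ and $Y_t$ lie in $[0,cZ_t]$. This extension is therefore feasible and cheapest, and its cost is (3). ∎

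Put $Z_3=-(Z_1+Z_2)$ and call $(Z_1,Z_2,Z_3)$ a *plan*. The coordinates of a plan sum to zero, (2) confines each coordinate to an interval, and (3) is a sum of one convex function of each coordinate. Because $f>0$, each of the two problems has a nonempty compact set of optimal plans.

**Proposition 1.** *Let $c,f>0$ and $h\ge0$, and let the net flows be nonnegative. For every optimal solution $Z^*$ of $P_2$ there is an optimal solution $Z^0$ of $\Phi_2$, and for every optimal solution $Z^0$ of $\Phi_2$ there is an optimal solution $Z^*$ of $P_2$, such that*

$$
|Z_1^*-Z_1^0|\le1,\qquad |Z_2^*-Z_2^0|<1. \tag{4}
$$

*In particular, if either problem has a unique optimal plan, then every pair of optimal solutions satisfies (4).*

**Proof.** Fix an optimal plan of one problem, and choose an optimal plan of the other nearest to it in Euclidean distance. Call the two plans $x$ and $y$, in either order, and let $p=x-y$.

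Suppose that $p_i\ge1$ and $p_j\le-1$ for some $i,j$. With $e_1,e_2,e_3$ the unit vectors, put

$$
x'=x-e_i+e_j,\qquad y'=y+e_i-e_j .
$$

The coordinates still sum to zero, they have changed by integers, and $x'_k$ and $y'_k$ lie between $x_k$ and $y_k$ for every $k$. Hence $x'$ is feasible for the problem of $x$, and $y'$ for the problem of $y$. Since also $x'_k+y'_k=x_k+y_k$, convexity in each coordinate gives

$$
G(x')+G(y')\le G(x)+G(y).
$$

Neither cost can have decreased, so $x'$ and $y'$ are both optimal. But $x'-y=x-y'=p-e_i+e_j$ is shorter than $p$. Whichever of $x$ and $y$ was fixed, this contradicts the choice of the other.

Thus, after interchanging the names $x$ and $y$ if necessary, $p_1,p_2,p_3$ are all less than $1$. The number $p_1$ is an integer, and $p_1=-p_2-p_3>-2$, so $p_1\in\{-1,0\}$. Then $p_2=-p_1-p_3>-1$, which proves (4). ∎

The same argument covers the extensions discussed by Lei et al. (2009). A DC holding cost $h_{DC}\le h$ replaces $h$ by $h-h_{DC}$, and several customers with ample supply give independent copies of $P_2$. A first-period supply limit $X_1\le B$, with $B\ge d_1$, only adds the bound $cZ_2\ge d_1+d_2-B$ to (2), because the extension in Lemma 1 minimizes $X_1$.

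The sign assumption on the net flows can also be removed. In any feasible instance, measure $U_1$ and $V_1$ from their unavoidable levels $(U_0-\bar d_1)^+$ and $(V_2-\bar r_2)^+$. This changes the cost by a constant and gives equations of the form (1) with nonnegative $d_t$ and $r_t$.

## 4. Ties and Sharpness

This section is not needed for the proof. Both examples use $c=h=1$, $f=2$, and positive net flows, so they satisfy the assumptions of Lei et al. (2009).

The original statement refers to "the" optimal solution of each problem. When there are ties, it has to be read as a statement about suitably paired solutions, as in Proposition 1.

**Example 1.** Let $d_1=r_2=1$ and $d_2=r_1=N$ for an integer $N\ge3$. By (2) and (3), every feasible plan has

$$
G\ge 2N+Z_1+Z_2\ge 3N+1 .
$$

Equality holds at $(Z_1,Z_2)=(1,N)$ and at $(N,1)$. Both are optimal for both problems, yet they differ by $N-1$ trips in each period.

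A common tie-breaking rule always gives a suitable pair. Let $x$ and $y$ be the lexicographically smallest optimal plans of the two problems. If the exchange in §3 were possible, it would make one of them lexicographically smaller and keep it optimal. So the exchange is impossible, and the last paragraph of the proof gives (4).

Neither constant in (4) can be lowered, even when the optima are unique.

**Example 2.** Let $d_1=1$, $r_1=2-\varepsilon$, and $d_2=r_2=\varepsilon$, where $0<\varepsilon<1/3$. Then $D=2$. In $P_2$, the pair $(1,1)$ costs $5-\varepsilon$, and every other feasible pair uses at least three trips and costs at least $6$. In $\Phi_2$, any choice with $Z_1=1$ still costs at least $5-\varepsilon$. The unique best choice with $Z_1\ge2$ is $(2,\varepsilon)$, which costs $4+2\varepsilon<5-\varepsilon$. The two gaps are therefore $1$ and $1-\varepsilon$.

## 5. Concluding Remarks

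We have derived the two-period error bound of Lei et al. (2009) from a single exchange between optimal plans, with a strict bound in the second period and without the condition $f>ch$. The exchange uses only interval bounds and convex costs on $Z_1$, $Z_2$, and $Z_1+Z_2$. It therefore also allows positive period-dependent trip costs, and fleet limits that leave $P_2$ feasible. The last step relies on there being only three coordinates, and we make no claim about longer horizons or the full production network.

## References

Cook, W., A. M. H. Gerards, A. Schrijver, É. Tardos. 1986. Sensitivity theorems in integer linear programming. *Math. Programming* **34** 251–264.

Cui, B., H. Li, X. Miao. 2026. Extending Tardos's theorem to separable convex quadratic programming. Preprint, arXiv:2610.07465.

Granot, F., J. Skorin-Kapov. 1990. Some proximity and sensitivity results in quadratic integer programming. *Math. Programming* **47** 259–268.

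Hochbaum, D. S., J. G. Shanthikumar. 1990. Convex separable optimization is not much harder than linear optimization. *J. ACM* **37**(4) 843–862.

Lei, L., H. Zhong, W. A. Chaovalitwongse. 2009. On the integrated production and distribution problem with bidirectional flows. *INFORMS J. Comput.* **21**(4) 585–598.

Moriguchi, S., A. Shioura, N. Tsuchimura. 2011. M-convex function minimization by continuous relaxation approach: Proximity theorem and algorithm. *SIAM J. Optim.* **21**(3) 633–668.

Murota, K. 2003. *Discrete Convex Analysis*. SIAM, Philadelphia.

Paat, J., R. Weismantel, S. Weltge. 2020. Distances between optimal solutions of mixed-integer programs. *Math. Programming* **179** 455–468. Preprint, arXiv:1801.08751.
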